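\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\Ao}{A_{\mathrm o}}
\newcommand{\Bo}{B_{\mathrm o}}
\newcommand{\Hinf}{\mathcal H_\infty}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\title{A Short Proof and a Correction of the Closed-Loop Guarantees of Data-Driven Moving-Horizon $\Hinf$ Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Li, Kolmanovsky and Chen on data-driven moving-horizon $\Hinf$ control of constrained linear systems, with one necessary correction. Evaluating the design inequality at a single vector replaces the matrix S-lemma, the bounded real lemma and the conversions between them. Disturbance attenuation, constraint satisfaction and recursive feasibility follow under the original hypotheses. The remaining claim, convergence of the state, is false as stated, as a scalar example shows. We prove it when no feedback gain both cancels the performance output and leaves the plant marginally stable. For every other stabilizable plant, it fails for some admissible data, constraints and solutions.
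\end{abstract}

\section{Introduction}\label{sec:1}

A controller for a constrained system must often trade disturbance rejection against constraint satisfaction. Moving-horizon $\Hinf$ control, due to Chen and Scherer \cite{CS04,CS06}, revisits this trade-off at every step by solving a Linear Matrix Inequality (LMI) problem, and uses a dissipation constraint to link successive solutions. Li, Kolmanovsky and Chen \cite{LKC} extended the scheme to plants known only through noisy data. Their main result, Theorem~2 of \cite{LKC}, asserts state convergence, an $\ell_2$-gain bound, constraint satisfaction and recursive feasibility.

We briefly review the arguments available for such results. The data-based LMI of \cite{LKC} comes from van Waarde, Camlibel and Mesbahi \cite{WCM}. The proof in \cite{LKC} retraces its derivation: it reduces the LMI by Schur complements, checks the hypotheses of a matrix S-lemma, converts the outcome into the Riccati inequality of the bounded real lemma \cite{dSX}, and then derives a dissipation inequality. Later versions of the S-lemma avoid its Slater condition \cite{WCET}, as does an approach through Petersen's lemma \cite{BDT}. Wu, Guo, Li and Chen \cite{WGLC} analyze a related scheme, with measured offline disturbances, by a matrix Finsler lemma and Schur complements. These lemmas serve to show that an LMI is not conservative. A closed-loop guarantee needs only the opposite implication, which is elementary, as noted in \cite{WCM}. We know of no other proof of the theorem of \cite{LKC}.

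In this paper, we pass from the LMI to the trajectory in one step. The contributions are as follows:
\begin{enumerate}
\item We prove parts (ii)--(vi) of the theorem, under the original hypotheses, from one substitution and one telescoping sum.
\item We correct part (i), the convergence of the state. The proof in \cite{LKC} infers it from detectability and the convergence of the performance output. This inference overlooks the control input, and the claim itself is false, so it cannot be proved as stated. We prove it under an additional condition on the plant, Assumption~2, and show that no weaker condition on a stabilizable plant suffices for all data, constraints and solutions.
\end{enumerate}
The substitution is an instance of the familiar device of undoing a Schur complement with a test vector. The telescoping sum is the storage-function argument \cite{Wil} behind the dissipation constraint of \cite{CS04,CS06}. Ellipsoidal constraint handling and reuse of the previous solution are standard \cite{KBM}, and we use them as \cite{LKC} does.

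Section~\ref{sec:2} states the problem. Section~\ref{sec:3} derives the basic inequality and treats a constant gain. Section~\ref{sec:4} proves the main theorem and then shows that Assumption~2 is needed. Section~\ref{sec:5} gives the scalar counterexample, and Section~\ref{sec:6} concludes. The proof of the main theorem uses only Lemmas~1 and~2, both proved here, and textbook linear systems theory.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|x\|_P^2=x^\top Px$ for $P\succ0$, and $e_v$ for the $v$th standard basis vector. A square matrix is \emph{Schur stable} if its powers tend to zero, and \emph{marginally stable} if they are bounded but do not tend to zero.

\section{Problem Statement and Preliminaries}\label{sec:2}

The plant is
\begin{equation}\label{plant}
x(t+1)=\Ao x(t)+\Bo u(t)+w(t),\qquad y_k(t)=C_kx(t)+D_ku(t),\quad k=1,2,
\end{equation}
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $t\in\mathbb N=\{0,1,\dots\}$. The output $y_1$ measures performance. The entries of $y_2$ must obey
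\begin{equation}\label{con}
y_{2v}(t)\le y_{2v,\max}\quad\text{for all $v$ and $t$},
\end{equation}
where $y_{2v,\max}\ge0$. In \cite{LKC}, $(\Ao,\Bo)$ is assumed stabilizable and $(C_1,\Ao)$ detectable. Theorems~1 and~2 below do not use these assumptions.

The pair $(\Ao,\Bo)$ is unknown. We are given data matrices $X^+,X,U$ with $X^+=\Ao X+\Bo U+W$, where $W$ is unmeasured, and a symmetric matrix $\Phi$ that bounds $W$. Define
\[
\Psi(A,B)=\begin{bmatrix}I& X^+-AX-BU\end{bmatrix}\Phi\begin{bmatrix}I& X^+-AX-BU\end{bmatrix}^\top,\qquad
\Sigma=\{(A,B):\Psi(A,B)\succeq0\}.
\]

\head{Assumption 1.} $(\Ao,\Bo)\in\Sigma$, and the lower right block of $\Phi$ is negative definite.

\medskip
The decision variables are $\eta>0$, $Q=Q^\top$, $Y$, $\alpha\ge0$ and $\beta>0$. Put $G=C_1Q+D_1Y$ and
\[
L=\begin{bmatrix}
Q-(\eta+\beta)I&0&0&0&0\\
0&0&0&Q&0\\
0&0&0&Y&0\\
0&Q&Y^\top&Q&G^\top\\
0&0&0&G&I
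\end{bmatrix},\qquad
N=\begin{bmatrix}I&X^+\\0&-X\\0&-U\\0&0\\0&0\end{bmatrix}\Phi
\begin{bmatrix}I&X^+\\0&-X\\0&-U\\0&0\\0&0\end{bmatrix}^{\!\top}.
\]
Write $P=Q^{-1}$ and $K=YP$. Given a forecast $\sigma_t>0$ and a parameter $r_t>0$, the problem at time $t$ is to maximize $\eta$ subject to
\begin{subequations}\label{prob}
\begin{gather}
L\succeq\alpha N,\qquad \begin{bmatrix}Q&G^\top\\G&I\end{bmatrix}\succ0,\label{lmi}\\
\|x(t)\|_P^2+\sigma_t/\eta\le r_t,\label{ell}\\
r_t\,\|(C_2+D_2K)^\top e_v\|_Q^2\le y_{2v,\max}^2\quad\text{for all }v,\label{out}\\
\|x(t)\|_P^2\le\|x(t)\|_{P_{t-1}}^2+\Delta_t\quad\text{if }t\ge1.\label{dis}
\end{gather}
\end{subequations}
A \emph{solution} is any feasible tuple $(\eta,Q,Y,\alpha,\beta)$. A subscript $t$ marks the solution selected at time $t$, and
\begin{equation}\label{Delta}
\Delta_1=0,\qquad \Delta_{t+1}=\Delta_t+\|x(t)\|_{P_{t-1}}^2-\|x(t)\|_{P_t}^2\quad(t\ge1).
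\end{equation}
This is problem (35) of \cite{LKC}, with its last three LMIs written as the equivalent scalar inequalities. At $t=0$ it is problem (20) there.

The maximum is never attained, since $(\eta,\beta)$ can be replaced by $(\eta+\beta/2,\beta/2)$. Indeed, ``optimal'' in \cite{LKC} means almost optimal. We call the selection \emph{optimal} if a solution is selected whenever one exists, and $\eta_{t+1}\ge\eta_t$ whenever the solution selected at $t$ is still feasible at $t+1$. Exact maximization would imply this, and it is the only property of optimality used in \cite{LKC}.

The following condition does not appear in \cite{LKC}. It is used only for state convergence.

\head{Assumption 2.} There is no gain $F$ such that $C_1+D_1F=0$ and $\Ao+\Bo F$ is marginally stable.

\section{Constrained $\Hinf$ Control}\label{sec:3}

For $\xi=(p,a,b,-q,y)$, partitioned like $L$, we have
\begin{equation}\label{form}
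\xi^\top L\xi=\|p\|_Q^2-(\eta+\beta)\|p\|^2-2q^\top(Qa+Y^\top b)+\|q\|_Q^2-2y^\top Gq+\|y\|^2.
\end{equation}
We choose $\xi$ from a transition of the closed loop.

\head{Lemma 1.} Suppose \eqref{lmi} holds and $(A,B)\in\Sigma$. For any $x,w\in\mathbb R^n$, let $x^+=(A+BK)x+w$, $y=(C_1+D_1K)x$ and $p=Px^+$. Then
\begin{equation}\label{key}
\|x^+\|_P^2-\|x\|_P^2+\|y\|^2\ \le\ 2p^\top w-(\eta+\beta)\|p\|^2\ \le\ \|w\|^2/\eta-\eta\|p-w/\eta\|^2.
\end{equation}

\head{Proof.} Take $\xi=(p,A^\top p,B^\top p,-Px,y)$. Then $\xi^\top N\xi=p^\top\Psi(A,B)p\ge0$, so $\xi^\top L\xi\ge0$. By \eqref{form}, this reads
\[
\|x^+\|_P^2-(\eta+\beta)\|p\|^2-2p^\top(x^+-w)+\|x\|_P^2-\|y\|^2\ge0.
\]
As $p^\top x^+=\|x^+\|_P^2$, this is the first inequality. The second drops $-\beta\|p\|^2$. $\blacksquare$

\medskip
We also note that Cauchy--Schwarz and \eqref{out} give
\begin{equation}\label{cs}
\|x\|_P^2\le r_t\quad\Longrightarrow\quad e_v^\top(C_2+D_2K)x\le\|(C_2+D_2K)^\top e_v\|_Q\,\|x\|_P\le y_{2v,\max}.
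\end{equation}
The constant-gain result, Theorem~1 of \cite{LKC}, is now immediate.

\head{Theorem 1.} Suppose Assumption~1 and \eqref{lmi} hold, and let $u(t)=Kx(t)$. Then:
\begin{enumerate}
\item[(i)] $\Ao+\Bo K$ is Schur stable, and the $\Hinf$ norm from $w$ to $y_1$ is less than $\eta^{-1/2}$;
\item[(ii)] If \eqref{ell} and \eqref{out} hold at $t=0$ and $\sum_t\|w(t)\|^2\le\sigma_0$, then \eqref{con} holds.
\end{enumerate}

\head{Proof.} For $w=0$, summing \eqref{key} gives $\sum_t\|Px(t)\|^2<\infty$ from every initial state, hence Schur stability. In general, the middle expression of \eqref{key} is at most $\|w\|^2/(\eta+\beta)$, so
\[
\|x(t)\|_P^2+\sum_{i<t}\|y_1(i)\|^2\le\|x(0)\|_P^2+(\eta+\beta)^{-1}\sum_{i<t}\|w(i)\|^2.
\]
With $x(0)=0$, this bounds the $\ell_2$-gain, which is the $\Hinf$ norm, by $(\eta+\beta)^{-1/2}$. Under the hypotheses of (ii) the right side is at most $r_0$, and \eqref{cs} applies. $\blacksquare$

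\section{Moving-Horizon Control}\label{sec:4}

We now let $u(t)=K_tx(t)$. The last square in \eqref{key} will force $P_tx(t+1)\to0$, which gives convergence when the $Q_t$ are bounded. The next lemma shows that they can be unbounded only for special plants.

\head{Lemma 2.} Suppose Assumption~1 holds and $\Psi(\bar A,\bar B)\succ0$ for some $(\bar A,\bar B)$. If a sequence of tuples satisfying \eqref{lmi} has unbounded $Q_t$, then there is a gain $F$ such that $C_1+D_1F=0$ and $\Ao+\Bo F$ has bounded powers.

\head{Proof.} By continuity, there is $\varepsilon>0$ such that $\Sigma$ contains $[\bar A\ \bar B]+E$ whenever $\|E\|\le\varepsilon$. Fix a tuple satisfying \eqref{lmi}, a unit vector $h$ with $\|h\|_P^2=\|P\|$, and $x\ne0$. Put $z=(x,Kx)$. Lemma~1, with $w=0$ and $E=\pm\varepsilon hz^\top/\|z\|$, gives
\[
\big\|[\bar A\ \bar B]z\pm\varepsilon\|z\|h\big\|_P\le\|x\|_P.
\]
By the triangle inequality, $\varepsilon\|z\|\,\|h\|_P\le\|x\|_P$. Hence
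\[
\varepsilon^2(I+K^\top K)\preceq P/\|P\|\preceq I.
\]
So $K_t$ is bounded and $\|P_t\|\le\varepsilon^{-2}/\|Q_t\|$. Along a subsequence, therefore, $P_t\to0$, $K_t\to F$ and $P_t/\|P_t\|\to\hat P\succ0$. Lemma~1 for the true plant, with $w=0$, gives
\[
\|(C_1+D_1K_t)x\|\le\|x\|_{P_t},\qquad \|(\Ao+\Bo K_t)x\|_{P_t}\le\|x\|_{P_t}\qquad\text{for all }x.
\]
In the limit, $C_1+D_1F=0$ and $\|(\Ao+\Bo F)x\|_{\hat P}\le\|x\|_{\hat P}$. $\blacksquare$

\medskip
The following is Theorem~2 of \cite{LKC}, with the same labels. The proviso in (i) is the correction.

\head{Theorem 2.} Suppose
\begin{enumerate}
\item[(a)] Assumption~1 holds, and $\Psi(\bar A,\bar B)\succ0$ for some $(\bar A,\bar B)$;
\item[(b)] $\sum_{i\ge t}\|w(i)\|^2\le\sigma_t$ for every $t$;
\item[(c)] Problem \eqref{prob} has a solution $(\eta_t,Q_t,Y_t,\alpha_t,\beta_t)$ at every $t$;
\item[(d)] $\eta_t\ge\underline\eta>0$ for every $t$.
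\end{enumerate}
Then, under $u(t)=K_tx(t)$:
\begin{enumerate}
\item[(i)] $x(t)\to0$, provided that Assumption~2 holds or the $Q_t$ are bounded;
\item[(ii)] For every $t$, with $\bar\gamma=\underline\eta^{-1/2}$,
\begin{equation}\label{gain}
\sum_{i=0}^t\|y_1(i)\|^2\le\bar\gamma^2\sum_{i=0}^t\|w(i)\|^2+x(0)^\top P_0x(0);
\end{equation}
\item[(iii)] The constraints \eqref{con} hold.
\end{enumerate}
Next, suppose (a), (b) and
\begin{enumerate}
\item[(e)] Problem \eqref{prob} is feasible at $t=0$, and $\sigma_{t+1}\le\sigma_t-\|w(t)\|^2$ and $r_t=r_0$ for every $t$;
\item[(f)] The selection of solutions is optimal.
\end{enumerate}
Then:
\begin{enumerate}
\item[(iv)] Conditions (c) and (d) hold;
\item[(v)] $\eta_{t+1}\ge\eta_t$ for every $t$;
\item[(vi)] Inequality \eqref{gain} holds with $\bar\gamma=\eta_0^{-1/2}$.
\end{enumerate}

\head{Proof.} By \eqref{Delta}, constraint \eqref{dis} at time $t$ says exactly that $\Delta_{t+1}\ge0$. So $S_t=\|x(t)\|_{P_t}^2+\Delta_{t+1}$ is nonnegative, and
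\[
S_0=\|x(0)\|_{P_0}^2,\qquad S_{t+1}-S_t=\|x(t+1)\|_{P_t}^2-\|x(t)\|_{P_t}^2.
\]
Summing \eqref{key}, with $p_i=P_ix(i+1)$, gives
\begin{equation}\label{sum}
\sum_{i=0}^t\Big(\|y_1(i)\|^2+\underline\eta\,\|p_i-w(i)/\eta_i\|^2\Big)\le S_0+\underline\eta^{-1}\sum_{i=0}^t\|w(i)\|^2.
\end{equation}
This proves (ii). Part (iii) is \eqref{ell} combined with \eqref{cs}.

For (iv)--(vi), assume (e) and (f). The solution at time $t$ still satisfies \eqref{lmi} and \eqref{out} at $t+1$, as these do not change. It satisfies \eqref{dis} because $\Delta_{t+1}\ge0$. It satisfies \eqref{ell} because, by \eqref{key} and (e),
\[
\|x(t+1)\|_{P_t}^2+\sigma_{t+1}/\eta_t\le\|x(t)\|_{P_t}^2+\sigma_t/\eta_t\le r_0.
\]
By induction the problem is always feasible and $\eta_{t+1}\ge\eta_t$. We may thus take $\underline\eta=\eta_0$ in (d) and (ii).

It remains to prove (i), assuming (a)--(d). By (b), $w(t)\to0$ and the right side of \eqref{sum} is bounded. Hence $y_1(t)\to0$ and $p_t\to0$. If the $Q_t$ are bounded, then $x(t+1)=Q_tp_t\to0$.

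Otherwise, Lemma~2 and Assumption~2 give $F$ with $C_1+D_1F=0$ and $M=\Ao+\Bo F$ Schur stable. Suppose $D_1\nu=0$ but $\Bo\nu\ne0$. By pole placement \cite{Won}, some $k$ gives $M+\Bo\nu k^\top$ the eigenvalues $1,0,\dots,0$ on the controllable subspace of $(M,\Bo\nu)$. Its other eigenvalues are eigenvalues of $M$, so the gain $F+\nu k^\top$ violates Assumption~2. Therefore $\ker D_1\subseteq\ker\Bo$, that is, $\Bo=\Lambda D_1$ for some $\Lambda$. Since $y_1=D_1(u-Fx)$, we obtain
\[
x(t+1)=Mx(t)+\Lambda y_1(t)+w(t).
\]
This is a stable system whose input tends to zero, so $x(t)\to0$. $\blacksquare$

\head{Remark 1.} Lemma~2 and the last paragraph above serve only to repair (i). They are also the only place where the strict inequality in (a) is used.

\head{Remark 2.} Assumption~2 holds if $\operatorname{im}C_1\not\subseteq\operatorname{im}D_1$, for then no gain cancels $y_1$. This can be checked without knowing $(\Ao,\Bo)$, and it covers the numerical example of \cite{LKC}, where $D_1=0$ and $C_1\ne0$. It also holds under the usual $\Hinf$ condition that
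$\left[\begin{smallmatrix}\Ao-\lambda I&\Bo\\C_1&D_1\end{smallmatrix}\right]$
has full column rank for $|\lambda|=1$, because a violating $F$ would give a null vector $(x,Fx)$. Alternatively, one can add a fixed constraint $Q\preceq\kappa I$ to \eqref{prob}. The proof above then gives (i)--(vi) without Assumption~2.

\medskip
We next show that Assumption~2 cannot be weakened as a condition on the plant. We use Finsler's lemma \cite{Fin}: if a quadratic form $f$ is positive definite on the null space of a positive semidefinite form $g$, then $f+\alpha g$ is positive definite for all large $\alpha$.

\head{Proposition 1.} Suppose $(\Ao,\Bo)$ is stabilizable and $(\Ao,\Bo,C_1,D_1)$ violates Assumption~2. Then there are data, constraints, an initial state and solutions satisfying (a)--(f), with $w=0$, for which $x(t)\not\to0$.

\head{Proof.} Let $F$ be a violating gain and $M=\Ao+\Bo F$. The real Jordan form, suitably scaled, gives an invertible $T$ with $\|T^{-1}MT\|\le1$. Thus $H=TT^\top$ satisfies $MHM^\top\preceq H$. For $0\le\delta<1$, take
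\[
X=[T\ \ 0],\qquad U=[FT\ \ I],\qquad W=[-\delta MT\ \ 0],\qquad \Phi=\operatorname{diag}(\delta^2H,-I).
\]
For $\delta>0$, condition (a) holds with $(\bar A,\bar B)=(\Ao-\delta M,\Bo)$. With $c=a+F^\top b$, we have
\[
\xi^\top N\xi=\delta^2\|p\|_H^2-\|c-(1-\delta)M^\top p\|_H^2-\|b-\Bo^\top p\|^2.
\]

We first solve \eqref{lmi}. At $\delta=0$, the matrix $-N$ is positive semidefinite, with null space given by $a=\Ao^\top p$ and $b=\Bo^\top p$. Choose $K$ and $R\succ0$ with $A_KRA_K^\top\prec R$, where $A_K=\Ao+\Bo K$. Put $Q=\tau R$, $Y=KQ$ and $\eta=\beta=\tau^2$. On that null space, \eqref{form} equals
\[
\tau\big(\|p\|_R^2-2q^\top RA_K^\top p+\|q\|_R^2\big)+\|y-Gq\|^2-O(\tau^2)\big(\|p\|^2+\|q\|^2\big),
\]
which is positive definite for small $\tau>0$. Finsler's lemma gives $\alpha>0$ with $L-\alpha N\succ0$. This persists for some $\delta>0$, which we fix. The second matrix in \eqref{lmi} is a principal submatrix of $L-\alpha N$, so \eqref{lmi} holds.

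Now add $s(0,H,FH,1/\delta,0)$ to $(\eta,Q,Y,\alpha,\beta)$, where $s\ge0$. This leaves $G$ unchanged. Since $\|q\|_H^2-2q^\top Hc\ge-\|c\|_H^2$ and $\|p\|_H\ge\|M^\top p\|_H$, it increases $\xi^\top(L-\alpha N)\xi$ by at least
\[
s\Big((1-\delta)\|M^\top p\|_H^2+\delta^{-1}\|c-(1-\delta)M^\top p\|_H^2-\|c\|_H^2\Big).
\]
This is nonnegative by convexity of $\|\cdot\|_H^2$, so \eqref{lmi} still holds. The new gain is $F+(Y-FQ)(Q+sH)^{-1}$, which tends to $F$ as $s\to\infty$.

Use at time $t$ the tuple with $s=s_t$, where $s_t$ increases so fast that $\sum_t\|T^{-1}\Bo(K_t-F)T\|\le1/2$. In the coordinates $T^{-1}x$, the closed-loop transition matrix from $0$ to $t$ is then within $\exp(1/2)-1<1$ of $T^{-1}M^tT$. The latter has norm at least $1$, because $M$ has spectral radius $1$. Hence $x(t)\not\to0$ for some $x(0)$.

Finally, take $y_2=y_1$, $\sigma_t=1$ and $r_t=y_{2v,\max}^2=\|x(0)\|_{P_0}^2+1/\eta$. Then \eqref{out} follows from $GP_tG^\top\prec I$. Since $P_{t+1}\preceq P_t$, we have \eqref{dis}, and Lemma~1 gives $\|x(t)\|_{P_t}\le\|x(0)\|_{P_0}$, hence \eqref{ell}. As $\eta_t$ is constant, (a)--(f) hold. $\blacksquare$

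\section{Numerical Example}\label{sec:5}

This section gives an explicit counterexample to part (i) as stated in \cite{LKC}. Its solutions can be taken as close to the optimal value as desired. Consider the controllable and observable scalar plant
\[
x(t+1)=u(t)+w(t),\qquad y_1(t)=y_2(t)=u(t)-x(t),\qquad y_{2,\max}=1.
\]
Take the data
\[
X=[1\ \ 0],\qquad U=[1\ \ 1],\qquad X^+=[\tfrac12\ \ 1],\qquad \Phi=\operatorname{diag}(\tfrac14,-1,-1).
\]
Then $\Psi(A,B)=\frac14-(\frac12-A-B)^2-(1-B)^2$. So $\Psi(0,1)=0$ and $\Psi(-\frac12,1)>0$, and (a) holds.

For $Q\ge4$, let $Y=Q-1$, $\alpha=2Q$, $\beta=1/Q$ and $\eta=1-2/Q$. Then $G=-1$, and expanding \eqref{form} gives
\begin{align*}
\xi^\top(L-\alpha N)\xi={}&\Big(\frac Q2-1-\frac1Q\Big)(p-q)^2+\frac{(2p-q)^2}{2Q}+(y+q)^2\\
&+2Q\Big(a+b-\frac{p+q}2\Big)^2+2Q\Big(b-p+\frac q{2Q}\Big)^2\ \ge\ 0.
\end{align*}
Thus \eqref{lmi} holds, with $K=1-1/Q$.

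Let $x(0)=1$, $w=0$, $\sigma_t=1$ and $r_t=3$. Choose any nondecreasing sequence $Q_t\ge4$ with $\sum_t1/Q_t<\infty$. Then
\[
x(t)=\prod_{i<t}(1-1/Q_i)
\]
decreases to a positive limit. For instance, $Q_t=(t+2)^2$ gives $x(t)=(t+2)/(2t+2)\to1/2$. Constraint \eqref{ell} holds because $\frac14+2\le3$, constraint \eqref{out} because $3/Q_t\le1$, and \eqref{dis} because $P_t$ is nonincreasing. The $\eta_t$ are nondecreasing and at least $1/2$. All of (a)--(f) therefore hold, yet the state does not converge to zero. The output $y_1(t)$ does tend to zero, but the input $u(t)$ does not.

For any stabilizing gain, the transfer function $(K-1)/(z-K)$ from $w$ to $y_1$ equals $-1$ at $z=1$. By Theorem~1(i), every solution has $\eta<1$. Our solution at time $t$ is thus within $2/Q_t$ of the optimal value, and the $Q_t$ can be chosen to meet any prescribed sequence of positive tolerances.

\section{Conclusions}\label{sec:6}

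One evaluation of the data-based LMI yields the attenuation, constraint and feasibility guarantees of \cite{LKC} under their original hypotheses. The same inequality yields state convergence when the matrices $Q_t$ are bounded or Assumption~2 holds. Detectability alone does not suffice. Among stabilizable plants, Assumption~2 describes exactly those for which convergence holds for all admissible data, constraints and solutions.

\begin{thebibliography}{99}

\bibitem{CS04} H.~Chen and C.~Scherer, ``Disturbance attenuation with actuator constraints by moving horizon $H_\infty$ control,'' {\em IFAC Proceedings}, vol.~37, no.~1, pp.~415--420, 2004.

\bibitem{CS06} H.~Chen and C.~W. Scherer, ``Moving horizon $H_\infty$ control with performance adaptation for constrained linear systems,'' {\em Automatica}, vol.~42, no.~6, pp.~1033--1040, 2006.

\bibitem{LKC} N.~Li, I.~Kolmanovsky, and H.~Chen, ``Data-driven predictive control with adaptive disturbance attenuation for constrained systems,'' arXiv:2403.14935, March 2024.

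\bibitem{WCM} H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' {\em IEEE Transactions on Automatic Control}, vol.~67, no.~1, pp.~162--175, 2022.

\bibitem{dSX} C.~E. de~Souza and L.~Xie, ``On the discrete-time bounded real lemma with application in the characterization of static state feedback $H_\infty$ controllers,'' {\em Systems \& Control Letters}, vol.~18, no.~1, pp.~61--71, 1992.

\bibitem{WCET} H.~J. van Waarde, M.~K. Camlibel, J.~Eising, and H.~L. Trentelman, ``Quadratic matrix inequalities with applications to data-based control,'' arXiv:2203.12959, 2022.

\bibitem{BDT} A.~Bisoffi, C.~De~Persis, and P.~Tesi, ``Data-driven control via Petersen's lemma,'' arXiv:2109.12175, 2021.

\bibitem{WGLC} W.~Wu, L.~Guo, N.~Li, and H.~Chen, ``Data-driven $H_\infty$ predictive control for constrained systems: A Lagrange duality approach,'' arXiv:2412.18831, 2024.

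\bibitem{Wil} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' {\em Archive for Rational Mechanics and Analysis}, vol.~45, pp.~321--351, 1972.

\bibitem{KBM} M.~V. Kothare, V.~Balakrishnan, and M.~Morari, ``Robust constrained model predictive control using linear matrix inequalities,'' {\em Automatica}, vol.~32, no.~10, pp.~1361--1379, 1996.

\bibitem{Won} W.~M. Wonham, ``On pole assignment in multi-input controllable linear systems,'' {\em IEEE Transactions on Automatic Control}, vol.~12, no.~6, pp.~660--665, 1967.

\bibitem{Fin} P.~Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen,'' {\em Commentarii Mathematici Helvetici}, vol.~9, pp.~188--192, 1937.

\end{thebibliography}

\end{document}
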